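\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{\bf One Telescoping Sum Is Enough!\\
A Short Analysis of Gradient Descent under $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lobanov, Gasnikov, Gorbunov and Tak\'a\v{c} proved that gradient descent on a
convex $(L_0,L_1)$-smooth function converges linearly until the first iteration
$T$ at which the gradient norm falls below $L_0/L_1$, and at the rate
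$4L_0R^2/(N-T)$ afterwards. We prove this from the definitions in five displayed
inequalities, with $5/2$ in place of $4$. The proof needs no cocoercivity
inequality, no monotonicity of the gradient norm and no nonlinear recursion. It
also covers normalized and clipped gradient descent. One clause of the original
theorem is printed with $N$ where its proof gives $N-T$. We show by an example
that this printed form is false.
\end{abstract}

\section{Introduction}

This paper is about the problem
\[
  \min_{x\in\R^d} f(x)
\]
for a convex function $f$ whose curvature near $x$ is at most
$L_0+L_1\|\nabla f(x)\|$. Such functions are called \emph{$(L_0,L_1)$-smooth}
\citep{ZhangB,ZhangJ}. Gradient descent (GD) with the reciprocal of this quantity
as its step size is known as $(L_0,L_1)$-GD. The main theorem of
\citet[Theorem~3.1]{Lobanov} says that this method has a linear phase, followed
by a sublinear phase whose rate does not involve $L_1$.

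Most of the work in the original proof goes into the second phase. There one
shows that a gradient which has become small stays small, and then solves a
quadratic recursion for the function gap. Both tasks can be skipped. The
definition of the step size $\eta_k$ is the identity
\begin{equation}\label{eq:one}
  1=L_0\,\eta_k+L_1\,\eta_k\|\nabla f(x^k)\|.
\end{equation}
Multiply it by the final function gap. The first term is then bounded by a
multiple of the decrease of $\|x^k-x^*\|^2$, and the second by a multiple of the
decrease of $f(x^k)$. Both bounds telescope, whatever the size of the gradients.

The contributions are the following.
\begin{itemize}
\item We give a self-contained half-page proof of the two-phase rate, with a
better constant (Theorem~\ref{th:GD}, proved in Appendix~\ref{app:GD}).
Table~\ref{tab} lists the tools it avoids.
\item We obtain the rates of normalized GD (NGD) and clipped GD (Clip-GD) from
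the same inequalities.
\item We show that $N-T$ cannot in general be replaced by $N$, which corrects one
clause of the original statement (Proposition~\ref{pr:counter}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Tools used to analyze GD on convex $(L_0,L_1)$-smooth functions. The
last column says whether a linear phase in function value is obtained.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Reference & Cocoercivity-type & Monotonicity of & Nonlinear & Linear\\
 & inequality & gradient norm & recursion & phase?\\
\midrule
\citet{Gorbunov} & used & used & -- & no\\
\citet{Vankov} & used & -- & used & yes\\
\citet{Lobanov} & used & used & used & yes\\
\textbf{Theorem~\ref{th:GD}} & -- & -- & -- & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and main assumptions}

\paragraph{Notations.} The norm is Euclidean. The function $f:\R^d\to\R$ is
differentiable, $x^*$ is one of its minimizers, and $f^*=f(x^*)$. For iterates
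$x^k$ we write
\[
  F_k=f(x^k)-f^*,\qquad g_k=\|\nabla f(x^k)\|,\qquad r_k=\|x^k-x^*\|,
  \qquad R=r_0>0 .
\]
The two assumptions are those of \citet{Lobanov}.

\begin{assumption}[$(L_0,L_1)$-smoothness]\label{as:smooth}
Whenever $\|y-x\|\le 1/L_1$,
\[
  \|\nabla f(y)-\nabla f(x)\|\le\bigl(L_0+L_1\|\nabla f(x)\|\bigr)\|y-x\| .
\]
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
$f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}$ for all $x,y\in\R^d$.
\end{assumption}

Here $L_0>0$ and $L_1\ge0$, with $1/0=+\infty$. Requiring $L_0>0$ loses nothing
when a minimizer exists. Indeed, for $L_0=0$ the gradient vanishes within
distance $1/L_1$ of every stationary point, so $f$ is constant.
Remark~\ref{rem:weak} treats $L_0=0$ without a minimizer.

\subsection{Paper structure}

Section~\ref{sec:related} reviews the earlier proofs and the ideas we borrow.
Section~\ref{sec:main} states the results, Section~\ref{sec:disc} explains the
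correction, and Section~\ref{sec:concl} sums up. The convergence proofs are in
Appendix~\ref{app:proofs}. They do not depend on Appendices~\ref{app:mono}
and~\ref{app:counter}, which contain a side result and the counterexample.

\section{Related Works}\label{sec:related}

\paragraph{Proofs of the two-phase behavior.}
\citet{Gorbunov} prove a local cocoercivity inequality and deduce that $g_k$ is
nonincreasing; see also \citet{Li} for constant steps. They obtain the rate
$\mathcal O(L_0R^2/N)$ once $N=\Omega(L_1^2R^2)$. \citet{Lobanov} prove versions
of these two lemmas and import the bound $r_k\le R$ from \citet{Gorbunov}. In the
second phase they solve the recursion $F_{k+1}<F_k-F_k^2/(4L_0R^2)$ by passing to
reciprocals.

The closest alternative is the independent result of
\citet[Theorem~3.2]{Vankov}. It gives the complexity
$\mathcal O(L_0R^2/\varepsilon+L_1R\log(F_0/\varepsilon))$ under a Hessian form
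of Assumption~\ref{as:smooth}, for slightly different step sizes. Their argument
already avoids the monotonicity of $g_k$. It derives $r_k\le R$ from refined
lower bounds for convex $(L_0,L_1)$-smooth functions. It then substitutes
$g_k\ge F_k/R$ into a progress bound that increases with $g_k$, and solves the
resulting nonlinear recursion. More recently, \citet{Krivchenko} used performance
estimation to sharpen the one-step contraction in the first phase.

\paragraph{Ideas used here.}
Inequalities \eqref{eq:descent} and \eqref{eq:dist} below are the classical ones
for $L$-smooth functions, and for $L_1=0$ our proof is the usual telescoping
argument \citep[see, e.g.,][]{BeckTeboulle}. Under a related smoothness
condition, \citet[Lemma~C.17]{LobanovKoloskova} also deduce $r_k\le R$ directly
from the descent inequality. Deriving the linear phase from $F_k\le Rg_k$ is the
idea of \citet{Lobanov} and \citet{Vankov}, and we keep it.
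\citet[proof of Lemma~3.5]{Rudomanov} use the splitting \eqref{eq:one} inside a
longer argument that counts the iterations of an accelerated method. What we add
is that, for GD, this splitting gives the linear inequality \eqref{eq:key} at
every iteration, and that its sum is the whole analysis of the second phase.

\section{Full-Gradient Methods}\label{sec:main}

\subsection{Gradient descent method}

We begin with Algorithm~\ref{alg:GD}.

\begin{algorithm}[H]
\caption{$(L_0,L_1)$-GD}\label{alg:GD}
\begin{algorithmic}
\State \textbf{Input:} $x^0\in\R^d$ and a horizon $N\ge1$
\For{$k=0,\dots,N-1$}
  \State $\eta_k\gets\bigl(L_0+L_1\|\nabla f(x^k)\|\bigr)^{-1}$,\qquad
         $x^{k+1}\gets x^k-\eta_k\nabla f(x^k)$
\EndFor
\State \textbf{Return:} $x^N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:GD}
Run Algorithm~\ref{alg:GD} under Assumptions~\ref{as:smooth}
and~\ref{as:convex}. Let $T$ be the first index $k<N$ with
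$\|\nabla f(x^k)\|<L_0/L_1$, and let $T=N$ if there is none. Then we have
\begin{itemize}
\item the linear bound
\[
  \boxed{\,f(x^N)-f^*\le\Bigl(1-\frac1{4L_1R}\Bigr)^{T}F_0\,;}
\]
\item if $T<N$, also the sublinear bound
\[
  \boxed{\,f(x^N)-f^*<\frac{5L_0R^2}{2(N-T)}\,.}
\]
\end{itemize}
\end{theorem}

Together the two bounds imply the general estimate of
\citet[Theorem~3.1]{Lobanov},
\[
  f(x^N)-f^*\le\min\left\{\frac{4L_0R^2}{N-T},\
  \Bigl(1-\frac1{4L_1R}\Bigr)^{T}F_0\right\}.
\]
The case $T=N$ is their linear clause. Their sublinear clause
$f(x^N)-f^*<4L_0R^2/N$ follows from their proof when $T=0$, and from
Theorem~\ref{th:GD} whenever $T\le 3N/8$. It does not hold for all $T<N$; see
Section~\ref{sec:disc}. Appendix~\ref{app:GD} contains the proof of
Theorem~\ref{th:GD}.

\begin{remark}[Weaker hypotheses]\label{rem:weak}
Convexity enters only through $F_k\le\ip{\nabla f(x^k)}{x^k-x^*}$, so the theorem
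holds for star-convex functions. Minimality of $x^*$ enters only through
$F_N\ge0$, so any $s\ne x^0$ with $f(s)\le f(x^N)$ may replace $x^*$ when $f$ is
convex. If moreover $L_0=0$ and $f$ is not constant, then $\eta_kg_k=1/L_1$, and
\eqref{eq:length} gives
\[
  f(x^N)-f(s)\le\Bigl(1-\frac1{2L_1\|x^0-s\|}\Bigr)^N\bigl(f(x^0)-f(s)\bigr).
\]
This is the setting of Appendix~F of \citet{Lobanov}.
\end{remark}

\subsection{Normalized GD method}

NGD takes steps of a fixed length $\eta$, that is,
$x^{k+1}=x^k-\eta\nabla f(x^k)/g_k$.

\begin{theorem}\label{th:NGD}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, suppose that the NGD
iterates satisfy $g_k\ge c>0$ for all $k<N$, and that
$0<\eta\le c/(L_0+L_1c)$. Then
\[
  \boxed{\,f(x^N)-f^*\le\Bigl(1-\frac{\eta}{2R}\Bigr)^NF_0\,.}
\]
\end{theorem}

This is Theorem~3.3 of \citet{Lobanov}. We prove it in Appendix~\ref{app:NGD}.

\subsection{Clipped GD method}

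For a radius $c>0$, Clip-GD is the iteration
\[
  x^{k+1}=x^k-\frac{\min\{1,c/g_k\}}{L_0+L_1\min\{g_k,c\}}\,\nabla f(x^k).
\]

\begin{theorem}\label{th:Clip}
Run Clip-GD under Assumptions~\ref{as:smooth} and~\ref{as:convex}, and put
$\rho=c/\max\{L_0,L_1c\}$. Let $T$ be the first index $k<N$ with
$g_k<\min\{c,L_0/L_1\}$, and let $T=N$ if there is none. Then
\[
  \boxed{\,f(x^N)-f^*\le\min\left\{\frac{9L_0R^2}{2(N-T)},\
  \Bigl(1-\frac{\rho}{4R}\Bigr)^TF_0\right\}.}
\]
\end{theorem}

This is Theorem~3.5 of \citet{Lobanov}, where numerical constants are suppressed.
Their proof gives the same contraction factor, and $4$ in place of $9/2$. It goes
through the possible orderings of $g_k$, $c$ and $L_0/L_1$, which the proof in
Appendix~\ref{app:Clip} treats all at once.

\section{Discussion and Future Work}\label{sec:disc}

As printed, the sublinear clause of \citet[Theorem~3.1]{Lobanov} asserts
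$F_N<4L_0R^2/N$ under the sole hypothesis $g_{N-1}<L_0/L_1$. Their Appendix~C.1
proves this with the denominator $N-T$, and so does Theorem~\ref{th:GD}. We do
not prove the printed form, because it is false for every value of the constant.

\begin{proposition}\label{pr:counter}
For every integer $m\ge17$ there are a convex quadratic $f$, constants
$L_0,L_1>0$ for which Assumption~\ref{as:smooth} holds, a point $x^0$ and a
horizon $N$ such that Algorithm~\ref{alg:GD} gives
\[
  \|\nabla f(x^{N-1})\|<\frac{L_0}{L_1}
  \qquad\text{and}\qquad
  f(x^N)-f^*\ge\frac{m}{512}\cdot\frac{L_0R^2}{N}.
\]
\end{proposition}

The example is built in Appendix~\ref{app:counter}. A valid bound without $T$
follows from Theorem~\ref{th:GD} by separating the cases $T\le3N/8$ and $T>3N/8$:
\[
  f(x^N)-f^*\le\max\left\{\frac{4L_0R^2}{N},\
  \exp\Bigl(-\frac{3N}{32L_1R}\Bigr)F_0\right\}.
\]

We have not treated the coordinate methods or the strongly convex extension in
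\citet{Lobanov}. A coordinate step can increase the distance to $x^*$, so
\eqref{eq:dist} does not carry over as it stands. It would be interesting to find
a substitute that keeps the argument equally short.

\section{Conclusion}\label{sec:concl}

The two-phase rate of $(L_0,L_1)$-GD follows from the two classical one-step
inequalities for gradient descent and the definition of the step size. In the
second phase the gradient has to be small only once, at time $T$. The same proof
applies to NGD, to Clip-GD and to star-convex objectives.

\appendix

\section{Proofs for Full-Gradient Algorithms}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:GD}}\label{app:GD}

The $k$-th step has length $\eta_kg_k\le1/L_1$. By Assumption~\ref{as:smooth},
for $t\in[0,1]$ the gradient at $x^k-t\eta_k\nabla f(x^k)$ therefore differs from
$\nabla f(x^k)$ by at most $(L_0+L_1g_k)\,t\eta_kg_k\le tg_k$. Hence
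\begin{equation}\label{eq:descent}
  F_k-F_{k+1}
  =\eta_k\int_0^1\ip{\nabla f\bigl(x^k-t\eta_k\nabla f(x^k)\bigr)}{\nabla f(x^k)}dt
  \ge\eta_k\int_0^1(1-t)g_k^2\,dt=\frac{\eta_kg_k^2}{2}.
\end{equation}
Convexity gives $F_k\le\ip{\nabla f(x^k)}{x^k-x^*}$, so
\begin{equation}\label{eq:dist}
  r_k^2-r_{k+1}^2=2\eta_k\ip{\nabla f(x^k)}{x^k-x^*}-\eta_k^2g_k^2
  \ge2\eta_k\Bigl(F_k-\frac{\eta_kg_k^2}{2}\Bigr)
  \overset{\eqref{eq:descent}}{\ge}2\eta_kF_{k+1}.
\end{equation}
Thus $F_k$ and $r_k$ are nonincreasing. By Cauchy--Schwarz,
$F_k\le g_kr_k\le Rg_k$, and \eqref{eq:descent} yields
\begin{equation}\label{eq:length}
  \eta_kg_kF_k\le2R\,(F_k-F_{k+1}).
\end{equation}

\noindent\fbox{The linear bound.}
For $k<T$ we have $L_0\le L_1g_k$, so $\eta_kg_k\ge1/(2L_1)$. Then
\eqref{eq:length} gives $F_{k+1}\le qF_k$ with $q=1-1/(4L_1R)$, and hence
$F_N\le F_T\le q^TF_0$. (If $T\ge1$, then $F_0>0$ and $0\le F_1\le qF_0$, so
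$q\ge0$.)

\medskip
\noindent\fbox{The sublinear bound.}
For every $k<N$ we have $1=L_0\eta_k+L_1\eta_kg_k$ and $F_N\le F_{k+1}\le F_k$.
So \eqref{eq:dist} and \eqref{eq:length} give
\begin{equation}\label{eq:key}
  F_N=L_0\,\eta_kF_N+L_1\,\eta_kg_kF_N
  \le\frac{L_0}{2}\bigl(r_k^2-r_{k+1}^2\bigr)+2L_1R\,(F_k-F_{k+1}).
\end{equation}
Let $T<N$. Sum over $k=T,\dots,N-1$ and use $L_1F_T\le L_1g_TR<L_0R$:
\[
  (N-T)F_N\le\frac{L_0R^2}{2}+2L_1RF_T<\frac52L_0R^2. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{th:NGD}}\label{app:NGD}

The derivation of \eqref{eq:descent}--\eqref{eq:length} used only that
$x^{k+1}=x^k-\eta_k\nabla f(x^k)$ with $0<\eta_k\le(L_0+L_1g_k)^{-1}$. NGD has
this form with $\eta_k=\eta/g_k$, because
$\eta\le c/(L_0+L_1c)\le g_k/(L_0+L_1g_k)$. Now \eqref{eq:length} reads
$F_{k+1}\le(1-\eta/(2R))F_k$, and we iterate as before. \qed

\subsection{Proof of Theorem~\ref{th:Clip}}\label{app:Clip}

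Write Clip-GD as $x^{k+1}=x^k-\eta_k\nabla f(x^k)$. Since
$1/\rho=\max\{L_0/c,L_1\}$,
\[
  L_0+L_1g_k\le\frac1{\eta_k}=L_0\max\Bigl\{1,\frac{g_k}{c}\Bigr\}+L_1g_k
  \le\max\Bigl\{L_0,\frac{g_k}{\rho}\Bigr\}+\frac{g_k}{\rho}.
\]
By the left inequality, \eqref{eq:descent}--\eqref{eq:length} hold. The threshold
defining $T$ equals $\rho L_0$. For $k<T$ the right inequality therefore gives
$\eta_kg_k\ge\rho/2$, and \eqref{eq:length} gives
$F_{k+1}\le(1-\rho/(4R))F_k$. For every $k$ the right inequality gives
$1\le L_0\eta_k+(2/\rho)\eta_kg_k$, so the bound on $F_N$ in \eqref{eq:key} holds
with $2/\rho$ in place of $L_1$. If $T<N$, we sum it and use
$F_T\le Rg_T<\rho L_0R$:
\[
  (N-T)F_N\le\frac{L_0R^2}{2}+\frac{4R}{\rho}F_T<\frac92L_0R^2. \tag*{$\square$}
\]

\section{Monotonicity of Gradient Norms}\label{app:mono}

The next fact \citep[Lemma~B.2]{Lobanov} is not needed for any of the rates. It
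shows that the iterations with $g_k\ge L_0/L_1$ are exactly those before $T$, and
it too has a short proof. The auxiliary point $z$ comes from the textbook proof
of cocoercivity \citep[Theorem~2.1.5]{Nesterov}.

\begin{lemma}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, Algorithm~\ref{alg:GD}
satisfies $g_{k+1}\le g_k$.
\end{lemma}

\begin{proof}
Put $u=\nabla f(x^k)$, $v=\nabla f(x^{k+1})$ and
$z=x^{k+1}+\eta_kv=x^k+\eta_k(v-u)$. Assumption~\ref{as:smooth} gives
$\|v-u\|\le\|u\|$, so $\|z-x^k\|\le1/L_1$. Apply convexity at $x^k$ and at
$x^{k+1}$ for a lower bound, and integrate Assumption~\ref{as:smooth} along
$[x^k,z]$ for an upper bound:
\[
  \eta_k\bigl(\|v\|^2-\|u\|^2\bigr)\le f(z)-f(x^k)
  \le\eta_k\ip{u}{v-u}+\frac{\eta_k}{2}\|v-u\|^2
  =\frac{\eta_k}{2}\bigl(\|v\|^2-\|u\|^2\bigr).
\]
This forces $\|v\|\le\|u\|$.
\end{proof}

\section{Proof of Proposition~\ref{pr:counter}}\label{app:counter}

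Each step has length at most $1/L_1$, so a long trajectory takes many iterations.
Quadratics with geometrically spaced eigenvalues are known to have trajectories
much longer than $R$ \citep[Section~4.2]{Gupta}, and we use one of them. Let
$n=m^2$, and on $\R^{n+1}$ take
\[
  f(x)=\frac12\sum_{i=0}^n2^ix_i^2,\qquad x^0=(m,1,\dots,1),\qquad
  L_0=2^n,\qquad L_1=\frac{L_0}{2m}.
\]
The gradient is $L_0$-Lipschitz, so Assumption~\ref{as:smooth} holds. Also
$x^*=0$ and $R^2=2m^2$.

Put $\tau_k=\sum_{j<k}\eta_j$. Since $\eta_j\le2^{-n}$, every factor in
$x_i^k=x_i^0\prod_{j<k}(1-2^i\eta_j)$ lies in $[0,1]$. Therefore
\begin{equation}\label{eq:coord}
  \max\{0,\,1-2^i\tau_k\}\le x_i^k/x_i^0\le e^{-2^i\tau_k}.
\end{equation}
In particular $g_k\le g_0$, so $\eta_k\ge\eta_0$ and $\tau_k\to\infty$. Let $N$
be the first index with $\tau_N\ge1/4$. Then $\tau_{N-1}\ge1/8$ and
$\tau_N\le1/2$.

\medskip
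\noindent\fbox{The last gradient is small.}
Bound the Euclidean norm by the $\ell_1$ norm, use \eqref{eq:coord}, and compare
the $i$-th term with an integral over $[2^{i-1},2^i]$:
\[
  g_{N-1}\le m+\sum_{i\ge1}2^ie^{-2^i/8}\le m+2\int_0^\infty e^{-u/8}\,du
  =m+16<2m=\frac{L_0}{L_1}.
\]

\noindent\fbox{The horizon is long.}
Let $K$ be the first index with $\tau_K\ge2^{-n}$. Then $\tau_K\le2^{1-n}$ and
$K<N$. For $K\le k<N$ we have $2^{-n}\le\tau_k<1/4$, so some
$i\in\{1,\dots,n\}$ satisfies $1/4\le2^i\tau_k<1/2$. For this $i$,
\eqref{eq:coord} gives $g_k\ge2^i(1-2^i\tau_k)\ge1/(8\tau_k)$. Since
$1\ge L_1\eta_kg_k$ and $\eta_k/\tau_k\ge\ln(\tau_{k+1}/\tau_k)$,
\[
  N\ge\frac{L_1}{8}\sum_{k=K}^{N-1}\frac{\eta_k}{\tau_k}
  \ge\frac{L_1}{8}\ln\frac{\tau_N}{\tau_K}
  \ge\frac{L_1}{8}(n-3)\ln2\ge\frac{L_1n}{16}=\frac{L_0m}{32}.
\]

\noindent\fbox{The gap is large.}
The coordinate $i=0$ alone gives
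$F_N\ge\frac12m^2(1-\tau_N)^2\ge m^2/8=R^2/16$. Multiplying the last two bounds,
we get $NF_N\ge mL_0R^2/512$. \qed

\end{document}
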